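# Basins of attraction in the spherical $p$-spin model at large $p$: white initial conditions return from farther than thermalized ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two ways of starting the Langevin dynamics of a spherical spin glass at a given overlap with an equilibrium configuration: with the Boltzmann weight, and with the uniform (white) weight. Barrat and Franz reported wide basins of attraction for the first and vanishing basins for the second. We prove that this order is reversed in the pure $p$-spin model when the temperature is low and $p$ is large enough, depending on the temperature. In this regime, which lies between the static and dynamical transitions, we locate the edge of the Boltzmann basin and compute the return time near it. Small mixed perturbations of the model make the ratio of the two radii arbitrarily large. They can also break the Boltzmann basin into arbitrarily many concentric shells, all inside the white basin.

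---

Between its static and dynamical temperatures $T_s$ and $T_d$, the spherical $p$-spin model has an equilibrium measure spread over exponentially many metastable states. The surroundings of such a state have mostly been explored through effective potentials, in which a copy of the system is thermalized at a prescribed overlap $q_{12}$ with an equilibrium configuration [1,2].

Barrat and Franz [3] made this construction dynamical. They released the constraint and asked whether the copy falls into the reference state. Integrating the mean-field equations for $p=3$, they found that it does when $q_{12}$ exceeds a threshold $\bar q$, after a time $t^*$ that diverges at $\bar q$. When the copy was drawn uniformly at overlap $q_{12}$, they observed no return. They concluded that basins are wide under the Boltzmann weight and have zero size under the white weight.

Chandra and Ioffe [4] later found numerically that a low temperature state can be recovered after a partial randomization. The exits from a basin have been studied by replica and dynamical mean-field methods in [5,6], and [6] also discusses large $p$. Among rigorous works, Dembo and Subag [7] derived the limiting equations for Gibbs initial conditions and for initial conditions near a critical point. El Alaoui, Montanari and Sellke [8] proved at large $p$ that a trajectory started *at equilibrium* stays in a small cap for an exponentially long time. We know of no rigorous determination of $\bar q$, and of no model in which the white basin has been shown to be the wider one.

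In this letter we obtain both at large $p$. We then construct mixed models showing that the Boltzmann radius can be an arbitrarily small fraction of the white one, and that a single threshold $\bar q$ need not exist. The proofs are in the appendices.

We use unit vectors $x\in\mathbb R^N$. The energy is $Nh(x)$, where $h$ is a centred Gaussian field with covariance $f(x\cdot x')/N$. The pure model has $f(q)=q^p$, so our temperatures are $\sqrt2$ times those of [3]. With $T=1/\beta$ and $P_x=I-xx^{\mathsf T}$, the dynamics is

$$dx_t=-P_{x_t}\nabla h(x_t)\,dt-T\tfrac{N-1}{N}\,x_t\,dt+\sqrt{2T/N}\,P_{x_t}\,dB_t. \tag{1}$$

The reference configuration $\rho$ is drawn from the Gibbs measure at temperature $T$. For fixed $q_{12}\in[0,1)$, the initial point is drawn from the band $q_{12}\le x\cdot\rho\le q_{12}+1/N$, either with weight $e^{-\beta Nh}$ (*Boltzmann*) or uniformly (*white*). We label the band by

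$$d=\sqrt{p\,(1-q_{12}^2)}\in(0,\sqrt p\,], \tag{2}$$

which measures the distance from $\rho$ in units of the correlation length of $h$.

Let $\mathcal C$ be the cap around $\rho$ given by $d\le 1/2$. We write "w.o.p." for "with probability at least $1-e^{-cN}$ for large $N$", where $c>0$ may depend on all the other parameters. The probability is over the disorder, $\rho$, the initial point and the thermal noise. We say that the system

- *returns from $d$* if, for some $t_1,c>0$ independent of $N$, w.o.p. $x_t\in\mathcal C$ for all $t\in[t_1,e^{cN}]$;
- *stays away* if, for some $c>0$, w.o.p. $x_t\notin\mathcal C$ for all $t\le e^{cN}$.

All the models below have $T_s<T<T_d$. In all of them, a trajectory that returns approaches exponentially fast the equilibrium trajectory started at $\rho$ and driven by the same noise (Appendix B). Returning therefore means recovering the same state, with its equilibrium energy.

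We begin with the Boltzmann weight. Put $E=\sqrt{\log\log\beta}$, and let $d_\Lambda$ be the larger solution of

$$\beta\,d^2e^{-d^2/2}=\Lambda. \tag{3}$$

It decreases when $\Lambda$ increases.

**Theorem 1.** *Consider the pure model. Let $0<\varepsilon<1/e$, $\beta\ge\beta_0(\varepsilon)$ and $p\ge p_0(\beta,\varepsilon)$.*

*(a) With Boltzmann initial conditions, the system returns from every $d\le d_{(1/e+\varepsilon)E}$ and stays away for every $d\ge d_{(1/e-\varepsilon)E}$.*

*(b) Fix $\lambda>1/e$, and allow $\beta_0$ and $p_0$ to depend on it. Starting from $d=d_{\lambda E}$, the first time $t^*$ at which $x_t\in\mathcal C$ satisfies w.o.p.*

$$|pE\,t^*-\theta(\lambda)|\le\varepsilon,\qquad \theta(\lambda)=\int_0^\infty\frac{dz}{\lambda e^z-z}. \tag{4}$$

In terms of overlaps, taking $N\to\infty$, then $p\to\infty$, then $\beta\to\infty$, the edge of the basin is at

$$p\,(1-\bar q)=\log\beta+\log(2\log\beta)-\tfrac12\log\log\log\beta+1+o(1). \tag{5}$$

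As $\lambda\downarrow1/e$ we have $\theta(\lambda)\sim\pi\sqrt{2/(e\lambda-1)}$. In this limit, the plateau time observed in [3] thus diverges with exponent $1/2$.

The mechanism is the following. The reference state attracts the system with a force $\Lambda/d$. Thermalizing on the band places the system at the bottom of one of the deepest wells available there, and such a well has stiffness $E$. An inward displacement $z/d$ then obeys $\dot z\simeq\Lambda e^z-Ez$ in rescaled time. This equation has a fixed point exactly when $\Lambda\le E/e$.

A white initial condition has not selected a well, and the stiffness it meets is of order one.

**Theorem 2.** *There is an absolute constant $K$ such that, in the pure model with $\beta\ge\beta_0$ and $p\ge p_0(\beta)$, the system with white initial conditions returns from every $d\le d_K$.*

Since $E\to\infty$, the white basin strictly contains the Boltzmann one. On an interval of overlaps of length $[\frac12\log\log\log\beta-O(1)]/p$, white initial conditions return in bounded time while thermalized ones stay away for an exponentially long time.

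This interval is narrow, but a small change of the model removes any limit on the effect. Take any set $\mathcal A\subset[0,1]$, a number $0<\varepsilon<1$ and an integer $J$. Put $D=2^J$, $T=D^{-3}$ and

$$f(q)=q^p+T\sum_{j=0}^J w_j\,q^{\lceil p/4^j\rceil},\qquad w_j=2^ja_j\sqrt{2\log D}. \tag{6}$$

Here $a_j=M$ if $\operatorname{dist}(j/J,\mathcal A)\le\varepsilon/2$, and $a_j=\delta:=\sqrt\varepsilon/20$ otherwise. The number $M$ is a large absolute constant. The total weight of the added terms tends to zero as $J\to\infty$.

**Theorem 3.** *In the model (6), with $J\ge J_0(\varepsilon)$ and $p\ge p_0(J,\varepsilon)$:*

*(a) with white initial conditions the system returns from every $d\le D$;*

*(b) with Boltzmann initial conditions it returns from $d=D^s$ for every $s\in\mathcal A$;*

*(c) with Boltzmann initial conditions it stays away for every $d=D^s\le\sqrt p$ such that $s\ge\varepsilon$ and $\operatorname{dist}(s,\mathcal A)\ge\varepsilon$.*

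For empty $\mathcal A$, the white radius is at least $D^{1-\varepsilon}$ times the Boltzmann radius. For general $\mathcal A$, the Boltzmann basin reproduces $\mathcal A\cup\{0\}$ on a logarithmic scale, to precision $\varepsilon$. Return and trapping can then alternate any number of times as $q_{12}$ decreases. A system thermalized in an outer shell crosses every inner region in which it would have been trapped, had it been thermalized there.

Here the added terms create a radial force that can be prescribed scale by scale. A force equal to a small fraction of $\sqrt{\log D}$ cannot pull the system out of the deepest wells. It does keep a moving system in motion, because the disorder ahead of the trajectory is almost independent of its past. Driven motion in such random potentials has been studied with mean-field equations in [9]. Our proof is a cavity argument in which a whole shell of the disorder is removed.

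To summarize, the advantage of thermalized initial conditions found in [3] is not a general property of these models. It is reversed in the pure model at large $p$ and low temperature, and by an unbounded factor in nearby mixed models. Our results say nothing about $p=3$. The required values of $p$ are very large, and we have not bounded the white radius from above.

## Appendix A: The flat landscape

The letters $C,c$ denote absolute constants, except in exponential rates in $N$. We write $B(a,r)$ for a ball of $\mathbb R^{N-1}$, $B_r=B(0,r)$, and

$$\mathcal E(r)=\sqrt{2\log r},\qquad \|u\|_{m,B}=\max_{i\le m}\ \sup_{y\in B,\,|v|\le1}|\partial_v^iu(y)|.$$

Let $G_k$ be independent standard Gaussian tensors of order $k$, and define

$$g(y)=\frac{e^{-|y|^2/2}}{\sqrt N}\sum_{k\ge0}\frac{\langle G_k,y^{\otimes k}\rangle}{\sqrt{k!}}=:\frac{\langle G,\Phi(y)\rangle}{\sqrt N}.$$

Its covariance is $e^{-|y-y'|^2/2}/N$. Thus $g$ is stationary and isotropic, and the derivatives of $\Phi$ of each fixed order have bounded norm. For a set of radii $I$, let $g_I=\langle G,\Phi_I\rangle/\sqrt N$ be the sum of the terms with $\sqrt k\in I$. It is independent of $g-g_I=g_{I^c}$.

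**Lemma 1.**

*(i) Let $u=\langle G,\Psi\rangle/\sqrt N$ with $\|\Psi\|_{4,B}\le a$ on a ball $B$ of radius 1. Then $\mathbb P(\|u\|_{3,B}\ge a(C+s))\le e^{-Ns^2/2}$ for $s\ge0$.*

*(ii) For deterministic $I$ and a deterministic ball $B$ of radius $r$, we have $\|g_I\|_{3,B}\le C\sqrt{\log(r+2)}$ with probability at least $1-e^{-N}$.*

*(iii) For fixed $I$ and $r\ge2$, w.o.p. the derivatives of $g_I$ of order $0,1,2$ at every $y\in B_r$ are bounded by $C\mathcal E(r)\exp[-c\operatorname{dist}(|y|,I)^2]$.*

*Proof.* For $i\le3$, the map $(y,v)\mapsto\partial_v^i\Psi(y)$ is $Ca$-Lipschitz. The Sudakov–Fernique comparison with a linear process gives $\mathbb E\|u\|_{3,B}\le Ca$, and Gaussian concentration gives (i). For (ii), cover $B$ by $(2r+1)^N$ unit balls and take $s=C\sqrt{\log(r+2)}$.

For (iii), $|\Phi_I(y)|^2$ is the probability that the square root of a Poisson variable of mean $|y|^2$ lies in $I$. By the Chernoff bound, this is at most $2\exp[-\operatorname{dist}(|y|,I)^2]$. The fifth derivatives of $\Phi_I$ are bounded, because $\Phi_I$ is a projection of $\Phi$. Interpolating between these two bounds on unit segments, we find that the derivatives of order at most four are bounded by $C\exp[-c\operatorname{dist}(|y|,I)^2]$. Apply (i) on each ball of the same covering. ∎

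**Lemma 2.** *There are functions $\Gamma$ and $\kappa>0$, with $\Gamma(d^2)\sim\mathcal E(d)$ and $\kappa(d)=o(\mathcal E(d)/d^2)$ as $d\to\infty$, such that for fixed $d\ge2$ and $\eta>0$, w.o.p.*

$$\min_{|y|=d}g\le-\Gamma(d^2)+\eta,$$

$$g(y)\ge-\Gamma(d^2)-\kappa(d)\,(|y|^2-d^2)-\eta\quad\text{whenever }\big||y|-d\big|\le1.$$

*Proof.* On the sphere $|y|^2=s$, the field $g$ is a spherical spin glass with covariance function $\xi(u)=e^{-s(1-u)}$. Its constant term is negligible, and its linear term is an external field whose squared strength tends to $\xi'(0)$. By the formula of Chen and Sen [10, Theorem 1], $-\min g$ converges to

$$\min_\phi\ \frac12\Big[\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)du\Big].$$

The minimum is over continuous, positive, concave, nonincreasing functions on $[0,1]$, and it is attained. (In the notation of [10], $\phi(u)=L-\int_0^u\alpha$.) With $\psi(t)=s\,\phi(1-t/s)$, the limit becomes

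$$\Gamma(s)=\min_\psi\ \frac12\Big[e^{-s}\psi(s)+\int_0^s\Big(e^{-t}\psi+\frac1\psi\Big)dt\Big],$$

where $\psi$ is positive, concave and nondecreasing.

Choosing $\psi=a(t+\epsilon)$ and optimizing over $a$ gives $\Gamma(s)^2\le(1+\epsilon)\log(1+s/\epsilon)$. Conversely, fix $t_0<s$ and put $a=\psi(t_0)/t_0$. By concavity, $\psi\ge at$ on $[0,t_0]$ and $\psi\le at$ on $[t_0,s]$. Hence $\Gamma(s)^2\ge\log(s/t_0)\int_0^{t_0}te^{-t}dt$. Together these bounds give $\Gamma(s)\sim\sqrt{\log s}$.

Let $\psi$ be the minimizer at $s=d^2$, and put $\kappa=1/(2\psi(s))$. For $s'>s$, extend $\psi$ by a constant. For $s'<s$, restrict it. In both cases we obtain

$$\Gamma(s')\le\Gamma(s)+\kappa\,(s'-s).$$

Taking $s'=s/2$ shows that $\kappa s/2\le\Gamma(s)-\Gamma(s/2)=o(\sqrt{\log s})$. The probabilistic statements follow from Gaussian concentration on a finite grid of radii and the Lipschitz bound in Lemma 1(ii). ∎

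Near a very deep point, a Gaussian field is close to a multiple of its covariance. We need a version of this classical fact that holds at all such points at once.

**Lemma 3.** *For each $\epsilon>0$ there is $\epsilon'>0$ such that, for all large $d$, the following holds w.o.p. Every $y_0\in B_d$ with $g(y_0)\le-(1-\epsilon')\mathcal E(d)$ satisfies*

$$\big\|g(y_0+\cdot)+\mathcal E(d)\,e^{-|\cdot|^2/2}\big\|_{2,B_1}\le\epsilon\,\mathcal E(d).$$

*Proof.* Write $\mathcal E=\mathcal E(d)$. Take an $\epsilon'$-net of $B_d$ with at most $(3/\epsilon')^Ne^{N\mathcal E^2/2}$ points. For a net point $a$, the field $u_a(v)=g(a+v)-g(a)e^{-|v|^2/2}$ is independent of $g(a)$. By Lemma 1(i), for large $d$,

$$\mathbb P\Big(g(a)\le-(1-C\epsilon')\mathcal E,\ \|u_a\|_{2,B_1}\ge\tfrac\epsilon2\mathcal E\Big)\le\exp\Big(-N\mathcal E^2\big[\tfrac12(1-C\epsilon')^2+c\epsilon^2\big]\Big).$$

If $\epsilon'$ is a small enough multiple of $\epsilon^2$ and $d$ is large, a union bound excludes this event at every net point. A second union bound excludes $g(a)\le-(1+\epsilon')\mathcal E$. Replace $y_0$ by the nearest net point. By Lemma 1(ii), this changes $g$ and its first two derivatives by at most $C\epsilon'\mathcal E$. ∎

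## Appendix B: Dynamical equations

We treat both models together, with $w_j=0$ in the pure case. Throughout, $\beta$ is large, and $p$ is chosen after all the other parameters except $N$.

*Planting.* If $\beta^2f(q)+q+\log(1-q)\le0$ on $[0,1)$, the quenched and annealed free energies agree [11]. This condition defines $T\ge T_s$. For large $p$ it holds even with $2\beta$ in place of $\beta$, because $f(1)$ is fixed and all the degrees tend to infinity. Thus $T>T_s$. At $q=1-1/p$ we have $\beta^2(1-q)f'(q)>q$, which is the usual criterion for $T<T_d$.

In the planted law, $\rho$ is uniform and

$$h(x)=h_0(x)-\beta f(x\cdot\rho),$$

where $h_0$ is a copy of the original field, independent of $\rho$. The density of this law with respect to the true law of $(h,\rho)$ is $Z/\mathbb EZ$, where $Z$ is the partition function. By concentration of $\log Z$, this density is w.o.p. at least $e^{-\eta N}$, for each $\eta>0$. Events that hold w.o.p. in the planted law therefore hold w.o.p. in the true law. This is the argument of [8, Lemma 3.5], which goes back to [12]. From now on we use the planted law, with $\rho$ fixed.

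*Coordinates.* On the hemisphere around $\rho$, put $y=\sqrt p\,P_\rho x$. The initial point has $|y_0|=d+O(1/N)$, and we omit this correction. Let $R=2\exp(\beta^{3/2})$ and

$$U(y)=g(y)+\zeta(y)-\beta e^{-|y|^2/2}-\sum_jw_je^{-|y|^2/(2\cdot4^j)},\qquad \zeta(y)=\sum_j\sqrt{Tw_j}\;g^{(j)}(y/2^j),$$

where the $g^{(j)}$ are independent copies of $g$. We claim that $h$ and $U$ can be coupled so that w.o.p.

$$\|h-U\|_{2,B_R}\le\epsilon_p, \tag{B1}$$

where $\epsilon_p\to0$ as $p\to\infty$, independently of $N$.

To see this, split the coupling tensor of degree $p$ according to the number $k$ of indices orthogonal to $\rho$. The corresponding field becomes

$$N^{-1/2}\sum_{k\le p}\binom pk^{1/2}p^{-k/2}\,(1-|y|^2/p)^{(p-k)/2}\,\langle G_k,y^{\otimes k}\rangle.$$

On $B_R$, the $k$-th scalar coefficient converges with two derivatives to $e^{-|y|^2/2}/\sqrt{k!}$, and is bounded in the same norm by $C(R)/\sqrt{k!}$. By a net argument, w.o.p. every $G_k$ has injective norm at most $C(k+1)\sqrt N$. Dominated convergence applies to the sum. The other degrees and the deterministic terms are handled in the same way, which proves (B1).

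We have $\nabla U(y)=\nabla(g+\zeta)(y)+F(|y|)\,y/|y|$, where the attracting force is

$$F(r)=\beta\varphi(r)+\sum_j2^{-j}w_j\,\varphi(r/2^j),\qquad \varphi(r)=re^{-r^2/2}.$$

In the mixed model, $\sum_j\sqrt{Tw_j}=O(D^{-1}\log D)$. Lemma 1(ii) therefore gives, w.o.p. for all $r\le R$,

$$\|g\|_{3,B_r}\le C_0\sqrt{\log(r+2)},\qquad\|\zeta\|_{2,B_r}\le\beta^{-1/4}\sqrt{\log(r+2)}, \tag{B2}$$

with an absolute constant $C_0\ge1$.

*Comparison with a flat equation.* We now measure time in units of $1/p$. Equation (1) becomes

$$dy=b(y)\,dt+dW-\sqrt{2T/(Np)}\;y\,(x\cdot dB),\qquad b=-\Big(I-\frac{yy^{\mathsf T}}p\Big)\nabla_yh-\frac{T(N-1)}{Np}\,y,$$

where $W=\sqrt{2T/N}\,P_\rho B$. By (B1), $b+\nabla U$ tends to zero on $B_R$, with one derivative, as $p\to\infty$. The last martingale has total quadratic variation at most $2Tt/N$. By the dimension-free exponential inequality for martingales [13], on a bounded time interval it is w.o.p. smaller than any fixed positive number. Define $X$ by

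$$X_t=y_0-\int_0^t\nabla U(X_s)\,ds+W_t. \tag{B3}$$

Fix a horizon $t_1$ independent of $p$. For large $p$, Gronwall's lemma gives w.o.p. $|y_t-X_t|\le1/100$ for $t\le t_1$, as long as $X$ stays in $B_{R-1}$. The required $p$ does not depend on the initial point. Also, w.o.p. $\sup_{t\le t_1}|W_t|\le2\sqrt{Tt_1}$.

Put $Y=X-W$. If $|Y|\ge1/4$ and $|W|\le1/100$, the cosine of the angle between $X$ and $Y$ exceeds $0.99$. Under these two conditions,

$$|\nabla(g+\zeta)(X)|\le\tfrac12F(|X|)\quad\Longrightarrow\quad\frac{d|Y|}{dt}\le-\tfrac13F(|X|). \tag{B4}$$

**Lemma 4.** *Fix a disorder satisfying (B1) and (B2), and a ball $B(a,r)\subset B_R$ with $r\le1$. Suppose that $(y-a)\cdot\nabla U(y)\ge2T$ on its boundary. Then the process $y_t$, started in $B(a,0.9r)$, w.o.p. remains in $B(a,r)$ for a time $e^{cN}$.*

*Proof.* The noise in $y_t$ has covariance at most $(2T/N)I$ per unit time. For large $p$, the drift of $|y-a|^2$ is therefore at most $-T$ on a layer $r'\le|y-a|\le r$, where $r'\in[0.9r,r)$ is independent of $N$. The generator applied to $\exp(N|y-a|^2/4)$ is nonpositive on this layer, and is $O(N)e^{Nr'^2/4}$ inside it. By optional stopping, the probability of exit before time $t$ is at most $(1+O(Nt))\,e^{-N(r^2-r'^2)/4}$. ∎

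By (B2), Lemma 4 applies to $\mathcal C=B_{1/2}$. **To prove return, it is therefore enough to show that w.o.p. $Y$ reaches $B_{1/4}$ within a horizon on which $|W|\le1/100$, with $X$ staying in $B_{R-1}$.**

Finally, $\nabla^2U\ge0.6\,\beta I$ on $\mathcal C$. Consider two solutions $y,y'$ in $\mathcal C$ driven by the same noise. Their noise coefficients differ by $O(|y-y'|/\sqrt N)$ in Hilbert–Schmidt norm. Hence $e^{\beta t}|y_t-y_t'|^2$ is a supermartingale until one of them exits. Taking $y'_0=0$ gives the approach to the equilibrium trajectory stated in the text.

## Appendix C: Thermalized initial conditions

For $2\le d\le R/2$, a Boltzmann initial point satisfies w.o.p.

$$g(y_0)\le-\Gamma(d^2)+\eta_d,\qquad\eta_d=CT\log(\beta d)+2\|\zeta\|_{0,B_d}. \tag{C1}$$

Indeed, the points of the band within distance $T/d$ of the minimizer of $g$ occupy a fraction at least $(cT/d^2)^N$ of it. By (B2), on these points $g$ exceeds its minimum by at most $CT$. The deterministic part of $U$ is constant on the band, up to $O(1/N)$. Taking $\epsilon_p\le T$, the Boltzmann probability that $g$ exceeds its minimum by $\eta$ is at most

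$$(\beta d^2/c)^N\exp\big[-\beta N(\eta-CT-2\|\zeta\|_{0,B_d})\big].$$

Together with Lemma 2, this proves (C1). Since $\log d\le\beta^{3/2}$, we also have $\eta_d/\mathcal E(d)\to0$ as $\beta\to\infty$, uniformly in this range of $d$.

**Lemma 5.** *There is an absolute constant $d_*$ such that, in both models, the system with Boltzmann initial conditions stays away whenever $d\ge d_*$ and $F\le\mathcal E(d)/4$ on $[d-1,d+1]$.*

*Proof.* Suppose first that $d\le R/2$. By (C1) and Lemma 2, we can apply Lemma 3 at $y_0$ with $\epsilon=1/10$. For every unit vector $v$,

$$v\cdot\nabla U(y_0+v)\ge\big(e^{-1/2}-\tfrac1{10}-\tfrac14\big)\mathcal E(d)-\|\zeta\|_{1,B_{d+1}}\ge2T.$$

Lemma 4 confines the system to $B(y_0,1)$.

For $d>R/2$ we use a bottleneck. Let $\mathcal B$ be the initial band, and let $\mathcal S$ be the shell $\beta\le|y|\le\beta+1$ around $\rho$. Their normalized volumes are $(d/\sqrt p)^Ne^{o(N)}$ and $((\beta+1)/\sqrt p)^Ne^{o(N)}$. By (B1) and (B2), $h\ge-C\sqrt{\log\beta}$ on $\mathcal S$. The uniform average of $h$ on $\mathcal B$ is w.o.p. at most 1, since the planted term is nonpositive there. By Jensen's inequality, the Gibbs measure $\mu$ satisfies

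$$\frac{\mu(\mathcal S)}{\mu(\mathcal B)}\le\exp\Big(N\big[\log(\beta+1)-\beta^{3/2}+C\beta\sqrt{\log\beta}\,\big]\Big)\le e^{-N}.$$

Because $\mu$ is invariant, the system is in $\mathcal S$ with probability at most $e^{-N}$ at each fixed time. To reach $\mathcal C$ it must hit the middle of $\mathcal S$. With probability at least $1/2$ it then remains in $\mathcal S$ for a time $\Delta>0$ independent of $N$. A union bound over the multiples of $\Delta$ shows that the probability of such a hit before time $t$ is at most $2(1+t/\Delta)e^{-N}$. ∎

## Appendix D: The pure model

Here $\zeta=0$, $F=\beta\varphi$, and $o(1)$ refers to $\beta\to\infty$. Put

$$\ell=\sqrt{2\log\beta},\qquad d_-=d_{\ell^3},\qquad d_+=d_1.$$

Both $d_-$ and $d_+$ equal $\ell+o(1)$, and $\mathcal E(d)\sim E$ when $d=\ell+O(1)$. We use the horizon $t_1=2$, so that $|W|\le3\sqrt T=o(\ell^{-2})$. We write $\Lambda=dF(d)$, as in (3), and $n=-y_0/d$ for the inward direction.

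The function $F$ is unimodal, and its values at the endpoints show that $F\ge\ell^2/4$ on $[1/5,\,d_-+1/\ell]$. This is much larger than the bound (B2) on $|\nabla g|$. By (B4), once $|X|\le d_-$, the path $Y$ reaches $B_{1/4}$ in a further time $O(1/\ell)=o(1/E)$. This settles all $d\le d_-$. For larger $d$, return follows if $|X|$ reaches $d_-$ before time 1.

*Proof of Theorem 1.* For $d\ge d_++2$ we have $F\le1$ on $[d-1,d+1]$, and Lemma 5 applies.

Let $d_-<d\le d_++2$. By Lemma 2 and (C1), the point $y_0$ minimizes $g+\kappa|y|^2$ on $B(y_0,1)$ up to an error $2\eta_d=O(T\log\beta)$. The Hessian of this function is bounded by $CE$. Taylor's formula, with a step of length $\sqrt{\eta_d/E}$ against the gradient, gives

$$|\nabla g(y_0)|\le2\kappa d+C\sqrt{E\eta_d}=o(E/d).$$

By Lemma 3, $\nabla^2g(y_0+v)=E\,(I+o(1))$ for $|v|\le\ell^{-1/2}$. Moreover $|y_0+v|^2=d^2-2d\,n\cdot v+|v|^2$. Uniformly for such $v$, we obtain

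$$-\nabla U(y_0+v)=\frac\Lambda d\,e^{d\,n\cdot v}\,(n+o(1))-Ev+o(E)\,(|v|+1/d). \tag{D1}$$

Put $\lambda=\Lambda/E$. If $\lambda\le1/e-\varepsilon$, then on the sphere $|v|=1/d$,

$$v\cdot\nabla U(y_0+v)\ge\frac E{d^2}\,(1-e\lambda-o(1))\ge2T.$$

By Lemma 4, the system stays away.

Now suppose that $\lambda\ge1/e+\varepsilon$. Set $z=d\,(Y-y_0)=z_\parallel n+z_\perp$, with $z_\perp$ orthogonal to $n$, and set $\tau=Et$. For $|z|\le\sqrt\ell/2$, equation (D1) gives

$$\frac{dz}{d\tau}=\lambda e^{z_\parallel}(n+o(1))-z+o(1)(1+|z|).$$

For $s\ge0$ we have $\lambda e^s-s\ge(\lambda-1/e)e^s$. This is at least a positive multiple, depending only on $\varepsilon$, of $\lambda e^s+1+s$. Therefore, as long as $z_\parallel\ge0$ and $|z_\perp|\le1+z_\parallel$,

$$\frac{dz_\parallel}{d\tau}=(1+o(1))\,(\lambda e^{z_\parallel}-z_\parallel),\qquad \frac{d|z_\perp|}{d\tau}\le o(1)\,\frac{dz_\parallel}{d\tau}.$$

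Both conditions thus persist, starting from $z=0$. The radius $d_-$ is reached when $z_\parallel=\log(\ell^3/\Lambda)+o(1)\le3\log\ell$, which is within the range of validity of the equation. The time needed is at most $(1+o(1))/(\varepsilon E)<1$. This proves (a).

For fixed $\lambda>1/e$, the final value of $z_\parallel$ tends to infinity, so this time equals $(\theta(\lambda)+o(1))/E$. The rest of the descent takes a time $o(1/E)$, and $y_t$ first enters $\mathcal C$ during it. Restoring the factor $p$ gives (b). ∎

*Proof of Theorem 2.* Let $d_-<d\le d_K$, so that $\Lambda\ge K$. Now $y_0$ is independent of $g$. By Lemma 1(ii), w.o.p. $\|g\|_{3,B(y_0,1)}\le L$ for an *absolute* constant $L\ge1$. Put $t_0=1/(10L)$ and $K=100L$.

Let $X^0$ solve (B3) with $g$ in place of $U$, stopped on leaving $B(y_0,1)$. Then $|X_t^0-y_0|\le1/5$ for $t\le t_0$. Given $y_0$, the law of $X^0-y_0$ is rotation invariant. Concentration on the sphere, applied on a fine grid of times, gives w.o.p.

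$$|n\cdot(X^0_t-y_0)|\le d^{-2}\qquad(t\le t_0).$$

Put $V=X-X^0$ and $m_t=\int_0^tF(|X_s|)\,ds$. Consider times $t\le t_0$ with $m_t\le1/3$. While $X$ is in $B(y_0,1)$, Gronwall's lemma gives $|V_t|\le e^{Lt}m_t\le2/5$. Thus $X$ in fact stays in $B(y_0,3/5)$, where the direction of the attracting force is within $2/d$ of $n$. It follows that

$$|V_t-m_tn|\le\big(2/d+Lte^{Lt}\big)\,m_t\le m_t/5.$$

Expanding $|X_t|^2$ around $y_0$, we get

$$|X_t|^2\le d^2-\tfrac85\,d\,m_t+1. \tag{D2}$$

The variable $z=d\,m_t$ therefore satisfies $\dot z\ge(\Lambda/4)\,e^{4z/5}$. A solution of this inequality cannot remain finite beyond time $5/\Lambda<t_0$. Hence $m_t$ reaches $1/3$ before $t_0$. At that time, (D2) gives $|X_t|\le d-1/4<d_-$. ∎

## Appendix E: The mixed model

In this appendix $E$ denotes $\mathcal E(D)$, and we take $M=13C_0$. The force is

$$F(r)=\beta\varphi(r)+E\sum_{j=0}^Ja_j\,\varphi(r/2^j).$$

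We use two elementary facts: $\sum_{j\in\mathbb Z}\varphi(r/2^j)\le3$, and $\varphi\ge1/4$ on $[1,2]$.

*Proof of Theorem 3(c).* Every index with $a_j=M$ satisfies $|j/J-s|\ge\varepsilon/2$. On $[d-1,d+1]$, these indices contribute $O(ED^{-\varepsilon/2})$ to $F$. The term $\beta\varphi$ is negligible, since $\beta=D^3$ and $d\ge D^\varepsilon$. For large $D$,

$$F\le3\delta E+1\le\sqrt\varepsilon\,E/4\le\mathcal E(d)/4$$

on this interval, and Lemma 5 applies. ∎

*Proof of Theorem 3(a) and (b).* We have $F\ge\delta E/4$ on $[1/5,2D]$. We use the horizon $t_1=D$, so that $|W|\le2/D$. Let $\tau$ be the first time at which

$$|Y|\le1/4\qquad\text{or}\qquad|\nabla g(X)|\ge F(|X|)/3.$$

Before $\tau$, (B2) and (B4) give

$$\frac{d|Y|}{dt}\le-\frac{\delta E}{12}. \tag{E1}$$

In particular, $\tau<D$ for large $D$. It remains to exclude the event that $|Y_\tau|>1/4$. We split this event according to the integer $r\le D+1$ for which $r\le|X_\tau|<r+1$.

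*Step 1: the possible radii.* By (B2), we must have $C_0\sqrt{\log(r+3)}\ge\delta E/12$. Thus $r\ge D^{c\delta^2}$ for large $D$. In case (b), we also have $F\ge ME/4$ at the radii in $[d/4,d+1]$ that exceed 1, whereas $|\nabla g|\le C_0E$ on $B_{2D}$. Our choice of $M$ then forces $r<d/4$.

*Step 2: removing a shell of disorder.* Fix such an $r$ and let $I=[r-L,r+L]$. By Lemma 1(iii), we can choose $L$, depending only on $\delta$, so that w.o.p. $|\nabla g_{I^c}|\le\delta E/24$ on $r\le|y|\le r+1$. On the event under consideration, this implies

$$|\nabla g_I(X_\tau)|\ge\delta E/24. \tag{E2}$$

Let $X'$ solve (B3) with the potential $U'=U-g_I$ and the same $y_0$ and $W$, stopped on leaving $B_{2D}$. On the annulus $r/2\le|y|\le2D$ we have $\|\nabla^2U'\|\le CE$. For the random terms this follows from Lemma 1(iii) and (B2). The deterministic terms with coefficients $w_j$ contribute at most $\sum_j4^{-j}w_j\le2ME$. The term $\beta e^{-|y|^2/2}$ is negligible by Step 1.

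By (E1), for $t\le\tau$,

$$|X_t|\ge r-1+\delta E(\tau-t)/12.$$

The trajectory has therefore felt $g_I$ appreciably only just before $\tau$. As long as $|X-X'|\le r/3$, the segment joining the two paths lies in the annulus. Gronwall's lemma and Lemma 1(iii) then give

$$|X_t-X'_t|\le\int_0^te^{CE(t-t')}|\nabla g_I(X_{t'})|\,dt'\le C\int_0^\infty e^{Cu-c(\delta u/12-L-1)_+^2}\,du=:R_\delta.$$

Here we substituted $u=E(\tau-t')$. The constant $R_\delta$ does not depend on $D$. For large $D$ it is smaller than $r/3$, so the bound holds up to time $\tau$.

The speed of $X'-W$ is bounded independently of $N$. We can thus choose a deterministic grid of times in $[0,D]$, of size independent of $N$, such that $X_\tau$ lies within $R_\delta+1$ of $X'_t$ for some grid time $t$. By (E2), the following event occurs:

$$\mathcal F_r=\Big\{\|g_I\|_{1,\,B(X'_t,\,R_\delta+1)}\ge\delta E/24\ \text{ for some grid time }t\Big\}.$$

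Steps 1 and 2 used only bounds on the disorder and on $W$. Call $\Omega$ the event on which these bounds and (B1) hold, for all the finitely many $r$. It holds w.o.p. and does not involve $y_0$.

*Step 3: white initial conditions.* The path $X'$ is independent of $g_I$. For large $D$, we have $\delta E/24>C\sqrt{\log(R_\delta+3)}$. Conditioning on $X'$ and applying Lemma 1(ii) at each grid time gives $\mathbb P(\mathcal F_r)=O(e^{-N})$. Summing over $r$ proves (a).

*Step 4: Boltzmann initial conditions.* Let $\nu$ be the Boltzmann law on the band, and let $\nu'$ be the law on the band with weight $e^{-\beta NU'}$. The measure $\nu'$ is independent of $g_I$. The estimate of Step 3 therefore holds when $y_0$ is drawn from $\nu'$.

By Step 1, $\operatorname{dist}(d,I)\ge d/2\ge D^{c\delta^2}$. On $\Omega$, at every point of the band,

$$|h-U'|\le\epsilon_p+CEe^{-cd^2}\le T/4,$$

for large $D$ and then large $p$. Hence $d\nu/d\nu'\le e^{N/2}$ on $\Omega$. With $y_0$ drawn from $\nu$, we conclude that $\mathbb P(\Omega\cap\mathcal F_r)=O(e^{-N/2})$. Summing over $r$ proves (b). ∎
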